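# Purely Inhibitory Lateral Predictive Coding Freezes into Skew Hadamard Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lateral predictive coding lowers the energy of a neural representation through recurrent interactions within one layer. We ask how low the energy can go when every interaction is inhibitory, and which network gets there. For $N$ linear units with uniform input correlation $c$, we prove that the minimum total energy tends to $1-c$, a factor $N$ below the reach of reciprocal networks. For $c\le (N-1)/(2N-1)$ we derive a lower bound on the low-temperature free energy which is attained precisely by doubly regular tournaments. It is therefore attained if and only if a skew Hadamard matrix of order $N+1$ exists. Other sizes are frustrated. For $0<c<1/2$ the excess energy is $N^{-1+o(1)}$ when $N\equiv1\pmod 4$, and for every $c<1$ it is asymptotic to $3(1-c)N^{-2/3}$ when $N$ is even. We also locate the freezing transition of large networks and determine the energetic price of a fast response.

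## Introduction

In lateral predictive coding (LPC), each neuron subtracts from its input a prediction supplied by the other neurons of its layer. The idea was first proposed as an account of inhibition in the retina [1]. Huang, Zhou, Huang and Zhou [2] turned the linear version into a problem of statistical physics, with a temperature that weighs information against energy. Their optimal networks lose reciprocity on cooling, follow an ideal-gas law, and finally rely on excitation to lower the energy further. Later work has treated feature detection [3] and response time [4], again with weights of both signs.

The last supplementary section of Ref. [2] reports a simulation of five units in which excitation is forbidden. The energy levels off at a positive value and the connections become one-directional. This is curious, because the weights have no upper limit. What stops the energy from falling, and what is the ground state of $N$ inhibitory units? To our knowledge this question has not been studied.

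Here we show that stability alone sets the floor, and that the networks lying on it are classical combinatorial designs. A search over continuous, unbounded weights ends at weights equal to $0$ or $2$, arranged as in a skew Hadamard matrix. We then obtain the asymptotic ground-state energy for all sizes, without assuming any existence conjecture.

The closest mathematical precedents start from bounded entries. Tournament matrices obey well-known eigenvalue bounds [5], and the doubly regular ones have spectral characterizations [6]. The $S$-matrix inequality bounds the Frobenius norm of the inverse of a matrix with entries in $[0,1]$, with Hadamard designs as the extremal cases [7]. In our problem both the size of the entries and the tournament structure have to be derived. Our starting point is the trace condition ${\rm Tr}\,W^2\ge0$, familiar from the nonnegative inverse eigenvalue problem [8]. All proofs are in the Supplementary Information.

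## Model and free energy

We use the model of Ref. [2] with $N\ge2$ units. The state follows ${\rm d}\vec x/{\rm d}t=\vec s-A\vec x$, where $A=I+W$ and $w_{ii}=0$. Pure inhibition means $w_{ij}\ge0$. The inputs have correlation matrix $C=(1-c)I+cJ$ with $0\le c<1$, where $J=\mathbf 1\mathbf 1^\top$ is the all-ones matrix. Writing $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm, the energy, entropy and free energy are

$$
E={\rm Tr}\,[A^{-1}CA^{-\top}]=(1-c)\|A^{-1}\|^2+c\,|A^{-1}\mathbf 1|^2,\qquad S=-\ln\det A,\qquad F=E-TS. \tag{1}
$$

We call an inhibitory network *admissible* if $A$ is invertible and all its eigenvalues have non-negative real part. Multiplying $W$ by $1-\epsilon$ makes such a network strictly stable, so including the marginal case changes no infimum. The minimum of $F$ over admissible networks exists at every $T\ge0$. Its value at $T=0$ is the ground-state energy $E_0$.

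A reciprocal network ($W=W^\top$) has $N$ positive eigenvalues with sum $N$, so it costs $E\ge(1-c)N$. We measure reciprocity by $R=\sum_{i\ne j}w_{ij}w_{ji}$, which vanishes exactly when no two units inhibit each other mutually.

Non-reciprocal networks can do much better, but not arbitrarily well. Every admissible network satisfies

$$
S\ge-\frac{N+1}{2}\ln N,\qquad E\ge N^{-1/N}(\det C)^{1/N}. \tag{2}
$$

These two bounds hold for any positive definite $C$.

## Hadamard networks and exact freezing

Call $A=J+K$ a *Hadamard network* if

$$
K^\top=-K,\qquad K_{ij}=\pm1\ \ (i\ne j),\qquad K\mathbf 1=0,\qquad KK^\top=NI-J. \tag{3}
$$

Each pair of units is then joined by a single synapse of weight $2$, and the directed graph is a doubly regular tournament. The smallest example is the directed three-cycle. By the theorem of Reid and Brown [9], Eq. (3) is solvable if and only if a skew Hadamard matrix of order $N+1$ exists. This requires $N\equiv3\pmod4$. Paley's construction [10] covers all prime powers in this class, and the skew Hadamard conjecture asserts that the whole class occurs [11].

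A Hadamard network has eigenvalues $N$ and $\pm i\sqrt N$. It is admissible, it attains the entropy bound in Eq. (2), and its energy is

$$
E_{\rm H}=\frac{1+(N-1)c}{N^2}+(1-c)\frac{N-1}{N}. \tag{4}
$$

We use $E_{\rm H}$ as a reference value for every $N$.

**Result 1.** *Let $0\le c\le\frac{N-1}{2N-1}$ and $0\le T\le\frac{2(1-c)}{N}\cdot\frac{N-1}{N+5}$. Every admissible network satisfies*

$$
F\ \ge\ E_{\rm H}+\frac{N+1}{2}\,T\ln N, \tag{5}
$$

*with equality if and only if it is a Hadamard network. For $T>2(1-c)/N$, no Hadamard network minimizes $F$.*

When Hadamard networks exist, the optimal weights therefore stop changing at a positive temperature, which is located up to a factor $1+O(1/N)$. For any fixed $c\le2/5$, the skew Hadamard conjecture is equivalent to the statement that $E_0=E_{\rm H}$ for all $N\equiv3\pmod4$.

## Frustration of the other network sizes

If $N\not\equiv3\pmod4$ the perfect arrangement is unavailable. The leading term of the energy is unaffected, but the correction depends on the arithmetic of $N$.

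**Result 2.** *For every fixed $c\in[0,1)$, as $N\to\infty$,*

$$
\frac{E_0}{1-c}=\begin{cases}1+O(N^{-1+o(1)}),&N\text{ odd},\\[2pt] 1+3N^{-2/3}+O(N^{-1+o(1)}),&N\text{ even}.\end{cases} \tag{6}
$$

The exponent $2/3$ has a simple origin. A real matrix of even order with one real eigenvalue must have a second one, say $\gamma$. This mode costs $1/\gamma^2$. It also takes $\gamma$ out of the fixed trace, which shrinks the oscillatory modes at a cost of $2\gamma/N$. The best compromise is $\gamma=N^{1/3}$. We realize it by splitting the units into two equal groups and weakening the synapses between the groups by the factor $1-2N^{-2/3}$.

The two classes of odd sizes can also be told apart.

**Result 3.** *For every fixed $c\in(0,1/2)$ there is $\kappa>0$ such that, for all large $N\equiv1\pmod4$,*

$$
\kappa/N\ \le\ E_0-E_{\rm H}\ \le\ N^{-1+o(1)}. \tag{7}
$$

The lower bound expresses rigidity. Any network within $o(1/N)$ of $E_{\rm H}$ can be rounded to a tournament that satisfies almost all the orthogonality relations in Eq. (3).

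## Freezing transition and response time

For large networks the relevant temperatures are of order $1/N$. We can also demand a response time of at most $1/\rho$, by requiring every eigenvalue of $A$ to have real part at least $\rho$.

**Result 4.** *Fix $c\in[0,1)$, $\rho\in[0,1)$ and $\theta\ge0$, and set $T=2(1-c)\theta/N$. For any minimizers of $F$ under this constraint,*

$$
\lim_{N\to\infty}E=(1-c)\max\Bigl\{\theta,\ \frac1{(1-\rho)^2}\Bigr\}. \tag{8}
$$

*If $\theta\le(1-\rho)^{-2}$, then also $R/\sum_{i,j}w_{ij}^2\to0$.*

The first branch of Eq. (8) is the ideal-gas law $E=NT/2$ of Ref. [2]. It ends at a continuous transition, below which the energy is constant and the network is asymptotically one-directional. The second branch shows that speed is expensive: a response time of $2$ quadruples the minimum energy. With weights of both signs and an absolute-value energy, Ref. [4] found that the response can be accelerated at almost no cost.

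## Hierarchy at strong correlation

Some restriction on $c$ is necessary in Result 1. Take a Hadamard network of $n$ units as a core, and add two units $h$ and $o$. Let $h$ inhibit every core unit with weight $\frac34\sqrt n$. Let every core unit inhibit $o$ with weight $\frac43$, and let $o$ inhibit $h$ with weight $2\sqrt n$. This three-level network of $N=n+2$ units is admissible, and

$$
\lim_{n\to\infty}N(E-E_{\rm H})=\frac{261-272\,c}{144}. \tag{9}
$$

For $c\ge0.96$ and large $n$, its energy is below $E_{\rm H}$. The same three-level wiring appears in the lowest-energy five-unit network reported in Ref. [2]. Equation (9) also shows that the order $1/N$ in Eq. (7) is attained for infinitely many $N$.

Such a gain requires units of different kinds. If all row sums of $W$ are equal, or all column sums are equal, then $E\ge E_{\rm H}$ for every $c<1$. This covers all inhibitory rotation-symmetric networks of the type considered in Ref. [2].

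## Discussion

An optimal inhibitory layer spends asymptotically as much energy as a single unit would spend on the private part of its own input. It achieves this with one-directional synapses, and in the exactly solved regime their directions form a skew Hadamard design. Neither discreteness nor orthogonality is built into the model.

Three questions remain open. We have not located the correlation at which $E\ge E_{\rm H}$ first fails in large networks; it lies between $1/2$ and $0.96$. We have not determined the coefficient of the $1/N$ frustration energy. For general $C$ we have the lower bound (2), but we do not know when it is asymptotically attained.

---

# Supplementary Information

We use the Perron–Frobenius theorem and two standard inequalities [12]. Schur's inequality states that $\|X\|^2\ge\sum_j|\lambda_j(X)|^2$, with equality exactly for normal $X$. Mirsky's inequality states that the ordered singular values satisfy $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|^2$.

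## On the spectrum of an inhibitory network

Let $A=I+W$ be inhibitory, with eigenvalues $\lambda_j$ whose real parts $a_j$ are non-negative. Invertibility is not needed for Eqs. (10)–(12). Let $\lambda=\lambda_1\ge1$ be the Perron root, so that $a_j\le\lambda$ for all $j$. Since ${\rm Tr}\,A=N$,

$$
m\equiv N-\lambda=\sum_{j\ge2}a_j\ge0,\qquad \mu\equiv m/N\in[0,1).
$$

We have ${\rm Tr}\,A^2=N+R$ and $|\lambda_j|^2+{\rm Re}\,\lambda_j^2=2a_j^2$. Hence

$$
\sum_{j\ge2}|\lambda_j|^2=\lambda^2+2\sum_{j\ge2}a_j^2-N-R .
$$

Using $\sum_{j\ge2}a_j^2\le m\min(m,\lambda)$, we obtain the basic inequality

$$
\sum_{j\ge2}|\lambda_j|^2\le N^2\phi-N-R,\qquad \phi\equiv\min\{1-2\mu+3\mu^2,\ 1-\mu^2\}. \tag{10}
$$

The function $\phi$ satisfies

$$
\phi\le1-\mu/2,\qquad \phi\le(1-\mu)^{1/3}. \tag{11}
$$

The first bound is the average of the two branches with weights $1/4$ and $3/4$. For $\mu\le1/2$ the second bound follows from the first, because the convex function $(1-\mu/2)^3+\mu$ is at most $1$ at $\mu=0$ and at $\mu=1/2$. For $\mu\ge1/2$ it follows from $(1+\mu)^3(1-\mu)^2\le27/32$.

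Since $N^2\phi-N\le N(N-1)\phi$, the arithmetic–geometric mean inequality gives

$$
(\det A)^2\le N^{N+1}(1-\mu)^2\phi^{N-1}\le N^{N+1}. \tag{12}
$$

Together with $E\ge N(\det C)^{1/N}(\det A)^{-2/N}$, this proves Eq. (2).

In terms of the eigenvalues $\varepsilon_j$ of $A^{-1}CA^{-\top}$, the free energy is $\sum_j(\varepsilon_j-\frac T2\ln\varepsilon_j)$ plus a constant. So $A^{-1}$ is bounded on each sublevel set of $F$, and Eq. (12) then bounds $A$. The sublevel sets are compact and the minimum exists.

## The exact free-energy bound

Write the singular values of $A$, largest first, as $\sigma_1^2=N^2e^{y_1}$ and $\sigma_j^2=Ne^{y_j}$ for $j\ge2$. Put

$$
p=\frac{1+(N-1)c}{N^2},\qquad q=\frac{1-c}{N},\qquad \tau=\frac T2 .
$$

The hypotheses of Result 1 say that $p\le q$ and $(N+5)\tau\le(N-1)q$. Let $F_{\rm H}$ be the right side of Eq. (5). From $|A^{-1}\mathbf 1|^2\ge N/\sigma_1^2$ and $e^{-y}\ge1-y$,

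$$
F-F_{\rm H}\ \ge\ p(e^{-y_1}-1)+q\sum_{j\ge2}(e^{-y_j}-1)+\tau\sum_jy_j\ \ge\ (q-p)y_1-(q-\tau)\sum_jy_j. \tag{13}
$$

Let $t=-\ln(1-\mu)\ge0$. Since $\sigma_1\ge\lambda$, we have $y_1\ge-2t$. Equations (11) and (12) give $\sum_jy_j\le-(N+5)t/3$. Therefore

$$
F-F_{\rm H}\ \ge\ t\Bigl[2p+\frac{(N-1)q-(N+5)\tau}{3}\Bigr]\ \ge\ 2pt\ \ge\ 0 .
$$

Suppose equality holds. Then $t=0$, and all $y_j$ vanish by Eq. (13). Thus $\lambda=N$, the other eigenvalues are purely imaginary, and $\prod_{j\ge2}|\lambda_j|^2=N^{N-1}$. Comparison with Eq. (10) forces $R=0$ and $|\lambda_j|^2=N$ for $j\ge2$. Equality holds in Schur's inequality, so $A$ is normal.

The symmetric part of $A$ therefore has rank one. It has non-negative entries and unit diagonal, so it equals $J$. The skew part $K$ commutes with $J$, which gives $K\mathbf 1=0$, and the spectrum then gives $KK^\top=NI-J$. Finally, $w_{ij}w_{ji}=1-K_{ij}^2$ vanishes for every $i\ne j$. This is Eq. (3). Conversely, a Hadamard network has $F=F_{\rm H}$.

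For a Hadamard network $J+K$, the matrices $J+\beta K$ with $0<\beta\le1$ are admissible. Their free energy is $(N-1)(q\beta^{-2}+T\ln\beta)$ plus a constant. If $T>2q$, lowering $\beta$ from $1$ reduces it. This completes the proof of Result 1.

If all row sums or all column sums of $A$ are equal, their common value is $\lambda$, and $\mathbf 1^\top A^{-1}\mathbf 1=N/\lambda$. Hence $|A^{-1}\mathbf 1|^2\ge N/\lambda^2\ge1/N$. Combined with Result 1 at $c=T=0$, this gives $E\ge E_{\rm H}$ for all $c<1$.

## A nearly Hadamard skew matrix of every order

For the upper bounds we need a substitute for Eq. (3). We show that for every large $N$ there is a real skew matrix $K$ of order $N$, with $|K_{ij}|\le1$, that has the following properties.

- **(a)** Its kernel is spanned by $\mathbf 1$ if $N$ is odd. If $N$ is even, it is spanned by $\mathbf 1$ and a vector $z\in\{\pm1\}^N$ orthogonal to $\mathbf 1$.
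- **(b)** Its nonzero singular values satisfy $N^{1-o(1)}\le\sigma_j^2\le(1+o(1))N$ and $\sum_j(\sigma_j-\sqrt N)^2\le N^{1+o(1)}$.
- **(c)** $\|K\|^2\ge N^2-N^{1+o(1)}$.

Let $M=N+1$ for odd $N$, and $M=N+2$ for even $N$.

### An orthogonal matrix of nearby order

We claim no novelty for this first step. It follows Craigen's method of combining Golay sequences with anticommuting matrices [13], and it uses the greedy double-base expansion [14]. The two ideas are combined in Ref. [15], and Ref. [16] constructs exact skew Hadamard matrices with any prescribed odd part. We include a short proof of the version we need.

A Golay pair of length $L$ consists of two polynomials $f,f'$ with $L$ consecutive coefficients $\pm1$, such that $|f|^2+|f'|^2=2L$ on the unit circle. Such pairs exist for all $L=2^i10^j$ with $i,j\ge0$ [17]. Since $\log_210$ is irrational, the ratio of consecutive numbers of this form tends to $1$. Greedy subtraction therefore writes every integer up to $N$ as a sum of at most $k_0=o(\ln N)$ of them. Put $k=2k_0$ and $b=4^k=N^{o(1)}$.

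Let $g$ be the largest integer with $n\equiv(4g+1)b\le M$, so that $M-n<4b$. Choose at most $k_0$ Golay pairs whose lengths add up to $g$. Place their sequences one after another in positions $1,\dots,2g$ of a row indexed by $0,\dots,4g$. For $a=1,\dots,k$, let $X_a$ be the circulant matrix whose first row contains only the $a$th sequence, with $X_a=0$ if there is none. Then $\sum_aX_aX_a^\top=2gI$. The supports of the $X_a$ and $X_a^\top$ partition the off-diagonal positions.

Next take

$$
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad H'=\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\quad
D=\begin{pmatrix}H&-H\\H&-H\end{pmatrix},\quad P=\begin{pmatrix}H&H'\\H'&H\end{pmatrix},\quad Q=\begin{pmatrix}H'&H\\H&H'\end{pmatrix}.
$$

The matrices $P$ and $Q$ are symmetric. From $H^2=H'^2=2I$ and $HH'=-H'H$ one checks that

$$
P^2=Q^2=4I,\quad PQ=QP,\quad PD=DP,\quad QD=-DQ,\quad D^2=0,\quad DD^\top+D^\top D=8I .
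$$

The Jordan–Wigner products $D_a=Q^{\otimes(a-1)}\otimes D\otimes P^{\otimes(k-a)}$ have order $b$ and entries $\pm1$. They satisfy

$$
D_aD_{a'}+D_{a'}D_a=0,\qquad D_aD_{a'}^\top+D_{a'}^\top D_a=2b\,\delta_{aa'}I .
$$

Circulants commute, so the skew matrix $\Gamma=\sum_a(X_a\otimes D_a-X_a^\top\otimes D_a^\top)$ of order $n$ obeys

$$
\Gamma^2=-\omega I,\qquad \omega=4gb=n-b. \tag{14}
$$

Its diagonal $b\times b$ blocks are zero, and all its other entries are $\pm1$.

### Adding units

The matrix $U=\Gamma/\sqrt\omega$ is both skew and orthogonal. Let $e_1,e_2$ be the first two coordinate vectors. We choose $M-n$ orthonormal vectors $f_1,Uf_1,f_2,Uf_2,\dots$ that are orthogonal to $e_1,e_2,Ue_1,Ue_2$ and have all entries at most $\ln N/\sqrt N$ in modulus.

To see that this is possible, note that at each stage the remaining subspace is $U$-invariant and has dimension at least $N/2$. Pick $f$ uniformly from its unit sphere; then $Uf$ is uniform too. By the spherical cap bound, a given entry is too large with probability at most $2e^{-(\ln N)^2/4}$. A union bound over the $2n$ entries suffices.

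Let $Y$ have these vectors, multiplied by $\beta=\sqrt N/\ln N$, as its columns. The skew matrix

$$
\Gamma'=\begin{pmatrix}\Gamma&Y\\-Y^\top&0\end{pmatrix}
$$

has order $M$ and entries in $[-1,1]$. Each plane spanned by $f_i,Uf_i$ combines with two new coordinates into an invariant four-dimensional block. The singular values of this block are $(\sqrt{\omega+4\beta^2}\pm\sqrt\omega)/2$, the smaller being $(1+o(1))\sqrt N/(\ln N)^2$. Outside these blocks, whose total dimension is less than $8b$, all singular values equal $\sqrt\omega$.

### Creating the kernel

For $i=1,2$, the vector $k_i=\Gamma'e_i$ satisfies $\Gamma'k_i=-\omega e_i$. The vectors $k_1,k_2$ are orthogonal. They have entries $\pm1$ on the same $\omega$ coordinates and vanish on all others, including coordinates $1$ and $2$.

Delete row and column $1$ if $N$ is odd, and rows and columns $1,2$ if $N$ is even. The resulting matrix $K'$ has order $N$. Its kernel is spanned by the $k_i$ of the deleted indices, and its other singular values are among those of $\Gamma'$. So $K'$ satisfies (b) and (c).

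Conjugate by a diagonal sign matrix to make $k_1\ge0$, and let $r=N-\omega<5b$. If $N$ is even, then $r$ is even and the entries of $k_2$ sum to zero. In that case we form $z$ by filling the $r$ zeros of $k_2$ with equally many $+1$ and $-1$. All entries of $K'\mathbf 1$ and $K'z$ are at most $r$ in modulus.

Let $\Pi=J/N$ for odd $N$, and $\Pi=(J+zz^\top)/N$ for even $N$. This orthogonal projection has non-negative entries and unit row sums. Hence each of $K'\Pi$, $\Pi K'$ and $\Pi K'\Pi$ has entries at most $2r/N$ in modulus. The matrix

$$
K=\frac{(I-\Pi)K'(I-\Pi)}{1+6r/N}
$$

therefore has entries in $[-1,1]$, and $\|K-K'\|\le12r=N^{o(1)}$. It annihilates the range of $\Pi$, and Mirsky's inequality now gives (a)–(c).

## The ground-state energy for odd and even sizes

### Lower bounds

Schur's inequality, the Cauchy–Schwarz inequality and Eq. (10) give

$$
\frac E{1-c}\ge\|A^{-1}\|^2\ge\sum_{j\ge2}|\lambda_j|^{-2}\ge1-\frac1N .
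$$

This suffices for odd $N$.

For even $N\ge4$, at least one of $\lambda_2,\dots,\lambda_N$ is real. It is positive and at most $m=N\mu$. Treat it separately, and use $1/\phi\ge2-\phi$ and $(N-2)^2\ge(1-3/N)N(N-1)$. This gives

$$
\|A^{-1}\|^2\ge\frac1{N^2\mu^2}+\frac{(N-2)^2}{N(N-1)\phi}\ge1+\frac1{N^2\mu^2}+(1-\phi)-\frac6N .
$$

If $\mu\ge6N^{-2/3}$, then $1-\phi\ge3N^{-2/3}$ by Eq. (11). Otherwise $1-\phi\ge2\mu-108N^{-4/3}$, while $(N\mu)^{-2}+2\mu\ge3N^{-2/3}$ by the arithmetic–geometric mean inequality. In both cases $\|A^{-1}\|^2\ge1+3N^{-2/3}-O(1/N)$.

### Upper bounds

Take $K$ from the previous section. For even $N$ let $\epsilon=N^{-2/3}$ and $Z={\rm diag}(z)$. For odd $N$ let $\epsilon=0$ and $Z=I$. Define

$$
A_*=(1-\epsilon)(J+K)+\epsilon Z(J+K)Z. \tag{15}
$$

Its entries $(1+K_{ij})(1-\epsilon+\epsilon Z_{ii}Z_{jj})$ are non-negative, and its diagonal entries equal $1$.

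For even $N$ the matrix $Z$ exchanges $\mathbf 1$ and $z$. So in both cases the skew part $K_\epsilon=(1-\epsilon)K+\epsilon ZKZ$ vanishes on the kernel of $K$. Hence $A_*$ is normal. It has eigenvalue $(1-\epsilon)N$ on $\mathbf 1$, it has eigenvalue $\epsilon N$ on $z$ when $N$ is even, and it equals $K_\epsilon$ on the orthogonal complement.

Since $\|K_\epsilon-K\|\le2N^{1/3}$, properties (a) and (b) also hold for $K_\epsilon$. In particular, $A_*$ is admissible. The factors $1-\epsilon+\epsilon Z_{ii}Z_{jj}$ lie in $[0,1]$ and have mean $1-\epsilon$, so (c) gives

$$
\|K_\epsilon\|^2\ge(1-\epsilon)^2N^2-\sum_{i,j}(1-K_{ij}^2)\ge(1-2\epsilon)N^2-N^{1+o(1)} .
$$

Write the nonzero singular values of $K_\epsilon$ as $\sigma_j^2=N\xi_j$. Property (b) gives $\sum_j(1-\xi_j)^2/\xi_j\le N^{o(1)}$. From the identity $1/\xi=2-\xi+(1-\xi)^2/\xi$ we get

$$
\sum_j\sigma_j^{-2}\le2-\frac{\|K_\epsilon\|^2}{N^2}+N^{-1+o(1)}\le1+2\epsilon+N^{-1+o(1)} .
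$$

The mode $\mathbf 1$ adds $O(1/N)$ to the energy. For even $N$, the mode $z$ adds $(1-c)(\epsilon N)^{-2}=(1-c)N^{-2/3}$. This proves Result 2, and with it the upper bound in Eq. (7).

## Rigidity and the sizes $N\equiv1\pmod 4$

Fix $0<c<1/2$. Suppose that $N(E-E_{\rm H})\to0$ along a sequence of admissible networks with $N\to\infty$. We show that eventually $N\equiv3\pmod4$. Since $E_0\ge E_{\rm H}$ for large $N$, this proves the lower bound in Eq. (7). In this section, error terms for vectors and matrices are measured in the Euclidean and Frobenius norms.

Set $u=\mathbf 1/\sqrt N$, $x=NA^{-1}u$ and $d=N\|A^{-1}\|^2-(N-1)-1/N$. Then

$$
N(E-E_{\rm H})=(1-c)d+c(|x|^2-1).
$$

The right side is affine in $c$. By Result 1 it is non-negative at correlation $0$ and, for large $N$, at any fixed $c'\in(c,1/2)$. Both of these values must therefore tend to zero. Hence $d\to0$ and $|x|\to1$.

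### The oscillatory modes

Let $\ell\ge0$ be a unit vector with $\ell^\top A=\lambda\ell^\top$. Decompose

$$
A=\lambda v\ell^\top+\sqrt N\,B,\qquad v=A\ell/\lambda,\qquad B=A(I-\ell\ell^\top)/\sqrt N .
$$

Then $\ell\cdot v=1$, $B\ell=0$ and $\ell^\top B=0$. The restriction $B_0$ of $B$ to $\ell^\perp$ has eigenvalues $\nu_j=\lambda_j/\sqrt N$ for $j\ge2$. Block inversion gives

$$
N\|A^{-1}\|^2=N/\lambda^2+|B_0^{-1}(v-\ell)|^2+\|B_0^{-1}\|^2 .
$$

Let $\eta$ be the norm of the strictly triangular part of a complex Schur form of $B_0^{-1}$. Equations (10) and (11) give $\sum_j|\nu_j|^2\le N-1-m/2-R/N$. Therefore

$$
d\ \ge\ |B_0^{-1}(v-\ell)|^2+\eta^2+\sum_j\bigl(|\nu_j|-|\nu_j|^{-1}\bigr)^2+\frac m2+\frac RN. \tag{16}
$$

Every term on the right tends to zero, and so does $\sum_j({\rm Re}\,\nu_j)^2\le m^2/N$. Thus $B_0^{-1}$ is within $o(1)$ of a unitary matrix with eigenvalues $\pm i$, and the same holds for $B_0$. In particular, the operator norm of $B$ is bounded, and

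$$
B+B^\top=o(1),\quad B^2=\ell\ell^\top-I+o(1),\quad v=\ell+o(1),\quad \lambda=N-o(1),\quad R=o(N). \tag{17}
$$

### The Perron mode

Put $\alpha=\ell\cdot u\ge0$. The equation $Ax=Nu$ gives $\alpha=(\lambda/N)\,\ell\cdot x$ and $u=\alpha v+Bx/\sqrt N$. Taking norms shows that $\alpha\to1$. Then $\ell\cdot x\to1$, so $x=\ell+o(1)$ and $Bx=o(1)$. Consequently

$$
\sqrt N\,\alpha v=\mathbf 1+o(1). \tag{18}
$$

We need the same precision for $\ell$, and we obtain it from the diagonal of

$$
A^2=\lambda(Av)\ell^\top+NB^2 .
$$

Since $Av=\lambda v+\sqrt N B(v-\ell)$, Eqs. (17) and (18) give $\lambda Av=(N^{3/2}/\alpha)(\mathbf 1+f)$ with $|f|\to0$. Also $(A^2)_{ii}=1+R_i$, where $R_i\ge0$ and $\sum_iR_i=R=o(N)$. With $L=\sqrt N\,\ell/\alpha$, the diagonal entries therefore satisfy

$$
(1+f_i)L_i+\ell_i^2=1+\delta_i,\qquad |\delta|\to0 .
$$

As $L_i\ge0$, it follows that $L_i\le2$ and $\ell_i^2\le4/N$ for all $i$ when $N$ is large. Substituting these bounds back gives $L=\mathbf 1+o(1)$. Together with Eq. (18), this yields

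$$
A=J+\sqrt N\,B+o(\sqrt N),\qquad \ell\ell^\top=J/N+o(1). \tag{19}
$$

### Rounding

Let $G$ and $K$ be the symmetric and skew parts of $A$. By Eqs. (17) and (19), $G=J+o(\sqrt N)$ and $K=\sqrt NB+o(\sqrt N)$. Let $\Sigma$ be the skew matrix with $\Sigma_{ij}={\rm sign}\,K_{ij}\in\{\pm1\}$ for $i\ne j$, ties being broken antisymmetrically. For $i\ne j$,

$$
|\Sigma_{ij}-K_{ij}|\le|1-G_{ij}|+\min(w_{ij},w_{ji}).
$$

The squares of the minima add up to at most $R=o(N)$. Hence $\Sigma/\sqrt N=B+o(1)$, and so

$$
\|\Sigma\Sigma^\top-NI+J\|=o(N).
$$

The entries are integers, so all but $o(N^2)$ off-diagonal entries of $\Sigma\Sigma^\top$ equal $-1$. These entries are the inner products of the rows of the sign matrix $I+\Sigma$. For large $N$, some three rows $r_1,r_2,r_3$ therefore have all pairwise inner products equal to $-1$. Then

$$
N-3=(r_1+r_2)\cdot(r_1+r_3),
$$

and each coordinate contributes $0$ or $4$ to the right side. Thus $N\equiv3\pmod4$. This last step is the classical obstruction for Hadamard matrices, which Ref. [18] also uses to obtain a quantitative gap.

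## The freezing transition

Let $y=(\det A)^{2/N}/N$. At $T=2(1-c)\theta/N$, minimizing $F$ is the same as minimizing

$$
\Phi=\frac E{1-c}+\theta\ln y\ \ge\ \frac1y+\theta\ln y, \tag{20}
$$

where we used $\|A^{-1}\|^2\ge1/y$.

Suppose all eigenvalues of $A$ have real part at least $\rho$. Then Eq. (10) applies to $A'=I+W/(1-\rho)$, whose reciprocity is $R/(1-\rho)^2$. Since $A=\rho I+(1-\rho)A'$, expanding the squares gives

$$
\sum_{j\ge2}|\lambda_j|^2\le(1-\rho)^2N^2-R+N .
$$

With $\lambda\le N$, the arithmetic–geometric mean inequality now yields

$$
y\le(1-\rho)^2-R/N^2+o(1). \tag{21}
$$

On $(0,(1-\rho)^2]$, the right side of Eq. (20) has a unique minimum at $y_*=\min\{1/\theta,(1-\rho)^2\}$, with $1/0=\infty$.

This minimum is asymptotically attained. Let $\beta=\sqrt{y_*}$, and consider $(1-\beta)I+\beta A_*$ with $A_*$ from Eq. (15). This network is inhibitory and normal, and has $\mathbf 1$ as an eigenvector. Its eigenvalues have real part at least $1-\beta\ge\rho$, and their moduli are at least $\beta$ times those of $A_*$. Hence $E/(1-c)\le1/y_*+o(1)$. Equation (21), with $1-\beta$ in place of $\rho$, gives $y\le y_*+o(1)$.

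Every minimizer therefore has $\Phi\le1/y_*+\theta\ln y_*+o(1)$. By Eqs. (20) and (21), $y\to y_*$ and $E/(1-c)\to1/y_*$, which is Eq. (8).

If $\theta\le(1-\rho)^{-2}$, then $y_*=(1-\rho)^2$, and Eq. (21) forces $R=o(N^2)$. On the other hand, $\sum_{i,j}w_{ij}^2=\|A\|^2-N\ge N^2y-N$. This proves Result 4.

## The three-level network

Vectors supported on the core and having zero sum form an invariant subspace of dimension $n-1$. There $A$ acts as the core matrix $K$, with eigenvalues $\pm i\sqrt n$. This subspace contributes $(1-c)(1-1/n)$ to the energy.

Its orthogonal complement is also invariant. In the orthonormal basis formed by the uniform core vector, $h$ and $o$, the matrix $A$ acts there as

$$
A_3=\begin{pmatrix}n&\frac34n&0\\0&1&2\sqrt n\\\frac43\sqrt n&0&1\end{pmatrix}.
$$

The characteristic polynomial $(\zeta-n)(\zeta-1)^2-2n^2$ has a root in $(n,n+2)$. The other two roots then have positive sum and positive product, so the network is admissible.

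The determinant of $A_3$ is $2n^2+n$, and its adjugate is

$$
\begin{pmatrix}1&-\frac34n&\frac32n^{3/2}\\ \frac83n&n&-2n^{3/2}\\ -\frac43\sqrt n&n^{3/2}&n\end{pmatrix}.
$$

In this basis $\mathbf 1=(\sqrt n,1,1)^\top$. Hence

$$
n\|A_3^{-1}\|^2\to\frac14\Bigl(\frac94+4+1\Bigr)=\frac{29}{16},\qquad n|A_3^{-1}\mathbf 1|^2\to\frac14\Bigl(\frac94+\frac49+1\Bigr)=\frac{133}{144}.
$$

Subtracting $E_{\rm H}=(1-c)(1-1/N)+c/N+O(N^{-2})$ gives

$$
N(E-E_{\rm H})\to\frac{29}{16}(1-c)-\frac{11}{144}\,c ,
$$

which is Eq. (9).
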